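# Following states past the marginal point: exact slow cooling in the spherical 3+4-spin glass and related models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spherical 3+4-spin glass, the replica description of a state prepared close to the dynamical temperature $T_d$ breaks down on cooling, because the minimum of the Franz–Parisi potential disappears. We solve the slow Langevin dynamics itself. We treat finite spherical mixtures $\xi$ of degrees $p\ge3$ with $1/\sqrt{\xi''}$ convex, equilibrated at $T_K\le T_e<T_d$. The temperature then varies slowly and piecewise monotonically in $(0,T_e]$, and the limit $N\to\infty$ is taken first. We prove that in this setting the state never vanishes. Its energy and its overlap with the initial configuration are determined by the maximum of an explicit function of two variables. Once the state becomes marginal, the overlap freezes at a positive value, and reheating retraces the cooling curve. No aging ansatz is assumed.

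## 1. Introduction

A glass is made by taking an equilibrium configuration and changing the temperature slowly. In mean-field models one hopes to predict the outcome by a static calculation. The usual tool is the Franz–Parisi potential [2], or equivalently the state following method [3]. The state is identified with a local minimum of the free energy at fixed overlap with the initial configuration.

This works in the pure spherical $p$-spin model [4]. In mixed models, Barrat, Franz and Parisi [5] found that states prepared near $T_d$ become marginal on cooling. They and Capone et al. [6] proposed an aging solution at lower temperatures, and [6] asked for an extremal principle selecting the states that are reached. Sun, Crisanti, Krzakala, Leuzzi and Zdeborová [1] then found that both the static minimum and this aging solution cease to exist at low temperature, and that further replica symmetry breaking does not restore them. They concluded that the dynamics should forget its initial condition, and asked whether a static computation could give the final energy.

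Later work has not answered this question. Numerical quenches show memory where the potential has no minimum [7], and a constrained TAP approach is developed in [8]. Asymptotic energies for quenches from infinite temperature are derived in [9], assuming ultrametricity and a selection rule. On the rigorous side, the limiting dynamical equations are known [10], also for Gibbs initial conditions, together with their stationary solutions [11]. The threshold energy is established for pure models at low temperature [12].

Here we answer the question for slow protocols and $T_K\le T_e<T_d$, in mixtures of degrees $p\ge3$ that satisfy the one-step criterion used in [1]. The state does not vanish. It obeys the replica symmetric (RS) equations until it becomes marginal. From then on its overlap with the initial configuration is constant, and its energy is an explicit integral.

The proof is thermodynamic. The second law bounds from below the free entropy of the law of the system. A count of the states that the dynamics can reach bounds it from above. The two bounds meet because, in this count, giving up energy buys complexity at a rate of at most $\beta_d$, which is smaller than the inverse temperature of the bath. This complexity bound (Proposition 5) is the main new ingredient.

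Several other ingredients are borrowed:

- The energy $\int\sqrt{\xi''}$, its non-monotone order parameter and the associated trees come from the theory of optimization [13–15].
- The Hilbert space of Section 3 is a reformulation of state evolution [14].
- Deriving the fluctuation–dissipation theorem from small entropy production goes back to [16].
- We condition on an iteration as in [17], and count approximate critical points in the spirit of [18].

Section 2 defines the model and the potential that replaces that of Franz and Parisi. Section 3 derives the properties of the slow dynamics. Section 4 states and proves the main theorem and compares it with earlier results. Three proofs are given in appendices.

## 2. Model and its thermodynamics

### 2.1 Model and protocol

Write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $|u|^2=\langle u,u\rangle$. The spins lie on the sphere $|\sigma|=1$. The Hamiltonian is $-H$, where $H$ is the centered Gaussian polynomial with

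$$\mathbb E\,H(\sigma)H(\sigma')=N\xi(\langle\sigma,\sigma'\rangle),\qquad \xi(q)=\sum_{p=3}^{p_{\max}}\xi_pq^p,\quad \xi_p\ge0 .$$

We assume throughout that

$$\chi_*(q):=\xi''(q)^{-1/2}\ \text{ is convex on }(0,1].\tag{1}$$

This is the criterion that excludes more than one step of replica symmetry breaking. It holds for all pure models and all 3+4 models.

Let $F_\beta(q)=\beta^2\xi'(q)-q/(1-q)$. The inverse dynamical temperature $\beta_d$ is the smallest $\beta$ for which $F_\beta$ has a zero $q_d\in(0,1)$. The derivative $F_\beta'$ has the sign of the concave function $\beta(1-q)-\chi_*(q)$. Hence, for $\beta\ge\beta_d$, $F_\beta$ decreases, increases and decreases again. It attains its maximum at the *marginal overlap* $\bar q(\beta)$, the larger root of

$$\beta(1-q)=\chi_*(q).\tag{2}$$

The function $\bar q$ increases from $\bar q(\beta_d)=q_d$ to $1$.

The function $\alpha(q)=q\xi''(q)/\xi'(q)\ge2$ is nondecreasing, and strictly increasing unless the model is pure. Every $q\ge q_d$ is the largest zero of some $F_\beta$. The inequality $F'_\beta(q)\le0$ there reads

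$$(1-q)\alpha(q)\le1\qquad(q\ge q_d),\tag{3}$$

with equality only at $q_d$. In particular $q_d\ge1/2$.

Let $\beta_K$ be the largest $\beta$ at which the quenched and annealed free energies agree. Fix $\beta_d<\beta_e\le\beta_K$, and let $q_e>q_d$ be the largest zero of $F_{\beta_e}$.

The initial condition $\sigma_0$ is drawn from the Gibbs measure at $\beta_e$. It evolves by Langevin dynamics, the diffusion on the sphere with generator $\Delta+\beta_t\nabla H\cdot\nabla$. A *protocol* is a continuous function $b:[0,\infty)\to[\beta_e,\infty)$ with $b(0)=\beta_e$, which is monotone on each of finitely many intervals covering $[0,1]$ and constant afterwards. Given a time scale $\tau$, we set

$$\beta_t=\beta_n=b(n/\tau)\qquad\text{for }n-1<t\le n .$$

### 2.2 A potential for slow dynamics

Let $q_0(m)$ be the solution of $q-\xi'(q)/\xi''(q)=m^2$. It is unique because the left side is increasing, and it may exceed $1$. For $q\ge m^2$ define

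$$A(m,q)=\begin{cases}\sqrt{(q-m^2)\xi'(q)},&q\le q_0(m),\\[2pt] A(m,q_0(m))+\int_{q_0(m)}^q\sqrt{\xi''(r)}\,dr,&q\ge q_0(m).\end{cases}\tag{4}$$

Note that $\partial_qA\ge\sqrt{\xi''(q)}$. Put $\theta(q)=\xi(1)-\xi(q)-(1-q)\xi'(q)$ and

$$s_\beta(q)=\tfrac12\log(1-q)-\tfrac12\beta^2\theta(q),\qquad E_\beta(m,q)=\beta_e\xi(m)+A(m,q)+\beta\theta(q),$$

$$\Psi_\beta(m,q)=\beta E_\beta(m,q)+s_\beta(q).\tag{5}$$

Here $s_\beta$ is the entropy of a TAP state of self-overlap $q$. It is decreasing on $[\bar q(\beta),1)$. We consider $\Psi_\beta$ on the domain $q_d\le m<1$, $\max(m^2,\bar q(\beta))\le q<1$.

The RS equations of state following are

$$m=\chi\beta_e\xi'(m),\qquad q=m^2+\chi^2\xi'(q),\qquad \chi=\beta(1-q).\tag{6}$$

The marginal point is defined by

$$q_G=q_0(m_G)<1,\qquad \beta_e\xi'(m_G)=m_G\sqrt{\xi''(q_G)},\qquad m_G>q_d,\qquad \bar q(\beta_G)=q_G.\tag{7}$$

These equations have at most one solution. If they have none, set $\beta_G=\infty$.

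**Lemma 1.** *For $\beta\ge\beta_e$, $\Psi_\beta$ has a unique maximizer $(m^*,q^*)$. It is continuous in $\beta$, satisfies $m^*\ge q_e$, and equals $(q_e,q_e)$ at $\beta_e$.*

- *For $\beta<\beta_G$, it is the only solution of (6) in the domain with $q>\bar q(\beta)$.*
- *For $\beta\ge\beta_G$, there is no such solution, and $(m^*,q^*)=(m_G,\bar q(\beta))$.*

*The maximum $\Psi^*(\beta)$ has derivative $E^*(\beta):=E_\beta(m^*,q^*)$.*

The proof is in Appendix A.

## 3. Equations for the evolution of states

The letter $K$ denotes constants independent of $N$, $\tau$ and time. With probability $1-e^{-\Omega(N)}$ the coupling tensors have bounded normalized operator norms (see [15]). Then $\nabla H$ and $\nabla^2H$ are bounded and Lipschitz on bounded sets, uniformly in $N$. Expectations along the dynamics are conditioned on this event.

### 3.1 Planting and the limit $N\to\infty$

We use quiet planting [19]: draw $\sigma_0$ uniformly and add $N\beta_e\xi(\langle\cdot,\sigma_0\rangle)$ to $H$. Given the resulting Hamiltonian, $\sigma_0$ is exactly Gibbs distributed. The planted law has density $Z/\mathbb EZ$ with respect to the original law, where $Z$ is the partition function. For $\beta_e\le\beta_K$, Gaussian concentration shows that this density exceeds $e^{-\varepsilon N}$ except with exponentially small probability. So events that are exponentially unlikely in the planted model are exponentially unlikely in the original one.

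We therefore fix $\sigma_0$ and study

$$H_f=H+Nf(\langle\cdot,\sigma_0\rangle).$$

The true model has $f=\beta_e\xi$. It is convenient to add a wall. Fix $m_1\in(q_d,q_e)$ and take a smooth $f\le\beta_e\xi$ that equals $\beta_e\xi$ on $[m_1,1]$ and is very negative on $[-1,q_d]$. We will show that the wall is never touched.

Let $\mathcal S$ be a Hilbert space of *seeds*. It is the orthogonal sum of the line through a unit vector $x_0$, a copy of $L^2(\mathbb R_+)$ with $B_t=1_{[0,t]}$, and further copies for auxiliary noise. There is a Hilbert space $\mathcal H\supset\mathcal S$ with a polynomial map $\varphi:\mathcal H\to\mathcal S^\perp$ such that

$$\langle\varphi(u),\varphi(v)\rangle=\xi'(\langle u,v\rangle),\qquad\text{and hence}\qquad D\varphi(u)^*\varphi(v)=\xi''(\langle u,v\rangle)\,v.\tag{8}$$

To construct it, set $V_0=\mathcal S$ and $V_{k+1}=\mathcal S\oplus\overline{\operatorname{span}}\,\varphi(V_k)$, with $\varphi(u)=(\sqrt{p\xi_p}\,u^{\otimes(p-1)})_p$, and complete the increasing union. The limit of $H/N$ will be

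$$h(u)=\langle u,\varphi(u)\rangle,\qquad\nabla h(u)=\varphi(u)+D\varphi(u)^*u .$$

Let $\Pi_k$ be the projection on $V_k$, with $\Pi_{-1}=0$. Let $P_t$ be the projection on $\mathcal H_t$, the smallest closed $\varphi$-invariant subspace containing $x_0$ and $B_{t'}$ for $t'\le t$. By (8),

$$\Pi_{k+1}\varphi(u)=\varphi(\Pi_ku),\qquad P_t\varphi(u)=\varphi(P_tu),\tag{9}$$

and $\nabla h$ preserves $\mathcal H_t$. The map $t\mapsto P_tu$ is continuous, since this holds for seeds and is preserved by $\varphi$, by linear combinations and by limits.

The limiting dynamics is the deterministic equation

$$dx_t=\big[\beta_t\big(\nabla h(x_t)+f'(m_t)x_0\big)-\mu_tx_t\big]dt+\sqrt2\,dB_t,\tag{10}$$

where $m_t=\langle x_t,x_0\rangle$ and $\mu_t=1+\beta_t\langle\nabla h(x_t)+f'(m_t)x_0,x_t\rangle$. Picard iteration gives $x_t\in\mathcal H_t$. Later increments of $B$ are orthogonal to $\mathcal H_t$, which gives $|x_t|=1$ for all $t$. Put $E_t=h(x_t)+f(m_t)$.

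**Lemma 2.** *Each $u\in\mathcal H$ can be represented by random vectors $u^N\in\mathbb R^N$ such that, in probability,*

$$\langle u^N,v^N\rangle\to\langle u,v\rangle,\quad |\nabla H(u^N)-(\nabla h(u))^N|\to0,\quad H(u^N)/N\to h(u),\quad|\sigma_t-x_t^N|\to0 .$$

*Fixed deviations of $\langle\sigma_t,\sigma_0\rangle$ and $H_f(\sigma_t)/N$ from $m_t$ and $E_t$ are exponentially unlikely. The same holds with an added linear field or a second replica.*

*Proof.* Call $u$ *elementary* if it is a seed plus a finite sum $\sum_ic_i\varphi(u_i)$, with the $u_i$ previously constructed elementary vectors. Such vectors are dense. Represent $x_0$ by $\sigma_0$ and the other seeds by Wiener integrals. Extend linearly, with

$$\varphi(u)^N=\nabla H(u^N)-\sum_ic_i\,\xi''(\langle u,u_i\rangle)\,u_i^N .$$

This is approximate message passing with linear updates. State evolution [14, Proposition 3.1] says that $\langle\varphi(u)^N,\varphi(v)^N\rangle\to\xi'(\langle u,v\rangle)$ and that these vectors are asymptotically orthogonal to the seeds. It is stated for seeds that are Lipschitz functions of one i.i.d. vector, but by rotation invariance only their Gram matrix matters.

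By (8), the subtracted term represents $D\varphi(u)^*u$. This gives the claim for gradients, and integration along a ray gives it for energies. General $u$ are reached by approximation.

The vectors $x_t^N$ satisfy the Langevin equation on a time grid, up to errors that vanish with the mesh. Projecting the noise on the sphere changes it by a martingale of norm $O(N^{-1/2})$ with Gaussian tails. Gronwall's lemma gives the last limit. Finally, elementary vectors are $O(N^{-1/2})$-Lipschitz functions of the Gaussian variables on a convex set of probability $1-e^{-\Omega(N)}$. Gaussian concentration gives the exponential bounds. ∎

Define the response by writing the $L^2$ component of $x_t$ as $\sqrt2R(t,\cdot)$. Then the component of $x_t$ orthogonal to $\mathcal S$ is

$$\int_0^tR(t,t')\,\beta_{t'}\varphi(x_{t'})\,dt'.\tag{11}$$

Indeed, by (8) and (10), the difference between these two vectors satisfies a homogeneous linear Volterra inequality and starts at zero. The $L^2$ component of (10) is now the usual equation [20]:

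$$\partial_tR(t,t')=-\mu_tR(t,t')+\beta_t\int_{t'}^t\beta_r\,\xi''(\langle x_t,x_r\rangle)R(t,r)R(r,t')\,dr,\qquad R(t',t')=1.\tag{12}$$

### 3.2 The second law and local equilibrium

Let $\rho_t$ be the density of $\sigma_t$, given $H$, with respect to the uniform probability measure. Define

$$S^N(t)=-\frac1N\mathbb E\!\int\rho_t\log\rho_t\le0,\qquad I^N(t)=\mathbb E\!\int\rho_t\,|\nabla\log\rho_t-\beta_t\nabla H_f|^2,$$

with gradients taken along the sphere. At fixed $\beta$, the derivative of $\beta\,\mathbb EH_f(\sigma_t)/N+S^N(t)$ is $I^N(t)$. Girsanov's theorem and the bound $e^{KN}$ on the spherical heat kernel at time $1$ give $S^N(1)\ge-K$.

For each $\tau$, pass to a subsequence of $N$ along which $S^N(n)\to S_n$ and $\int_{n-1}^nI^N\to d_n$ for all $n\ge2$. With $\Phi_n=\beta_nE_n+S_n$, the second law reads

$$\Phi_{n+1}-\Phi_n=(\beta_{n+1}-\beta_n)E_n+d_{n+1}.\tag{13}$$

Since $b$ has bounded variation, $\sum_nd_n\le K$ and $S_n\ge-K$.

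A *quiet sequence* is a sequence of pairs $(\tau,n)$ with $d_n\to0$. Along it we keep the temperature fixed after time $n$, and we pass freely to subsequences. We write $\beta,m,E,S,\mu$ for the limits of the values at time $n$.

**Lemma 3.** *Along a quiet sequence there is a function $C$, decreasing to some $q<1$, such that*

$$\langle x_{n+t+t'},x_{n+t'}\rangle\to C(t),\qquad\langle P_nx_{n+t},P_nx_{n+t'}\rangle\to C(t+t'),$$

$$F_\beta(r)\le F_\beta(q)=1+\beta^2\xi'(1)-\mu\qquad(q\le r<1).\tag{14}$$

*In particular $q\ge\bar q(\beta)$. These statements also hold for a process in exact equilibrium with a linear field, counted as part of the past.*

*Moreover, let $t\to\infty$ slowly enough along the sequence, and put $x=x_{n+t}$, $c=P_nx$ and $\chi=\beta(1-q)$. Then $m$ and $E$ have the same limits at $n+t$ as at $n$, the entropy at $n+t$ is at least $S-o(1)$, and*

$$|c|^2\to q,\qquad h(x)-h(c)\to\beta\theta(q),\qquad\nabla h(c)+f'(m)x_0-\big(\chi^{-1}+\chi\xi''(q)\big)c\to0.\tag{15}$$

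*Proof.* The generator $\mathcal L$ has Bakry–Émery curvature at least $-K$. We use three standard consequences [21]:

- At fixed temperature, $I^N$ grows by at most a factor $e^{Kt}$ in time $t$. Thus $\limsup_NI^N(n)\le Kd_n$.
- The function $G_t(\sigma)=\mathbb E[\sigma_{n+t}\mid H,\sigma_n=\sigma]$ is $e^{Kt}$-Lipschitz.
- The law $\rho_t$ moves in Wasserstein distance $W_2$ with mean squared speed at most $I^N$.

So $m_t$, $E_t$ and $\mu_t$ become constant on bounded windows, and the correlation becomes stationary. The statement about the entropy follows from the second law.

For maps $G,G'$ into $\mathbb R^N$ with $|G|\le1$, integration by parts gives

$$\Big|\mathbb E\!\int\rho\,\big(\langle G,\mathcal LG'\rangle+N^{-1}\nabla G:\nabla G'\big)\Big|\le\operatorname{Lip}(G')\sqrt{I^N}.\tag{16}$$

Hence $\mathcal L$ is asymptotically symmetric, and $\mathbb E\int\rho_n\langle G_t,G_{t'}\rangle\to C(t+t')$. The left side is the overlap of two replicas with independent noises after time $n$. In $\mathcal H$ this overlap is $\langle P_nx_{n+t},P_nx_{n+t'}\rangle$, an identity that holds for seeds and is preserved by $\varphi$. The bounded kernel $C(t+t')$ is therefore positive definite. By Widder's theorem [22], $C$ is completely monotone.

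By (12), the response converges on bounded windows to a function $R(t-t')$. By Itô's formula, it is also the limit of $N^{-1}\mathbb E\int\rho\,\nabla\sigma:\nabla G_{t-t'}$. So (16), with $G=\sigma$, gives $R=-C'\ge0$. In particular $q<1$. Integrating (12),

$$R(t)=1-\mu(1-C(t))+\beta^2\int_0^t\xi''(C(r))R(r)(1-C(t-r))\,dr .$$

Since $1-C(t-r)\le1-C(t)$, we get

$$0\le R(t)\le1-(1-C(t))\big[\mu-\beta^2\xi'(1)+\beta^2\xi'(C(t))\big],$$

and both inequalities become equalities as $t\to\infty$. This is (14). In exact equilibrium, the same argument applies with $\rho$ the Gibbs measure and $I^N=0$.

Now shift time by $n$ and write $p_t=P_nx_t$. By (9) and (11),

$$x_t-p_t=\int_0^tR(t,t')\big[\beta(\varphi(x_{t'})-\varphi(p_{t'}))\,dt'+\sqrt2\,dB_{t'}\big].$$

Using (8) and (9), we obtain in the limit

$$h(x_t)-h(p_t)=\beta\int_0^tR(t-t')\big[\xi'(C(t-t'))-\xi'(C(t+t'))\big]dt',$$

$$P_n\nabla h(x_t)-\nabla h(p_t)=\beta\int_0^tR(t-t')\big[\xi''(C(t-t'))-\xi''(C(t+t'))\big]p_{t'}\,dt' .$$

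We have $|p_t-p_{t'}|\to0$ when $t$ and $t'$ are both large. So the two expressions approach $\beta\theta(q)$ and $\beta[\xi'(1)-\xi'(q)-(1-q)\xi''(q)]p_t$. The derivative $\dot p_t$ is the projected drift of (10). It is uniformly $\frac12$-Hölder, so it tends to zero. Inserting the value of $\mu$ from (14) gives (15). ∎

### 3.3 Stable and marginal states

**Lemma 4.** *(a) Every $v\in\mathcal H$ satisfies $h(v)\le A(\langle v,x_0\rangle,|v|^2)$.*

*(b) If $q>\bar q(\beta)$ in Lemma 3, then $c-\chi\big(f'(m)x_0+\varphi(c)\big)\to0$.*

*Proof.* (a) Write $m=\langle v,x_0\rangle$, $q=|v|^2$ and $r_k=|\Pi_kv|^2$. Then $r_{-1}=0$ and $r_0\ge m^2$. By (9) and Cauchy–Schwarz,

$$h(v)\le\sum_{k\ge0}\sqrt{(r_{k+1}-r_k)(\xi'(r_k)-\xi'(r_{k-1}))}\le\frac12\int_{m^2}^q\lambda\,dr+\frac12\int_0^q\frac{\xi''}{\lambda}\,dr$$

for every nondecreasing function $\lambda>0$. The second step is the arithmetic–geometric mean inequality with weight $\lambda(r_k)$. If $q\le q_0(m)$, optimize over constant $\lambda$. Otherwise take $\lambda(r)=\sqrt{\xi''(\max(r,q_0(m)))}$.

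(b) Let $Q=D\varphi(c)$ and $w=c-\chi(f'(m)x_0+\varphi(c))$. We have $Q^*x_0=0$ and $Q^*\varphi(c)=\xi''(|c|^2)c$. So (15) says that $(1-\chi Q^*)w\to0$, and it suffices to bound $(1-\chi Q)^{-1}$ uniformly.

By (9), $\Pi_lQ=D\varphi(\Pi_{l-1}c)\Pi_{l-1}$. Thus $Q$ is triangular with respect to the spaces $V_k$. With $r_k=|\Pi_kc|^2$ and $v\in V_l\ominus V_k$,

$$|\Pi_lQv|^2\le\big[\xi''(|c|^2)+\xi'''(|c|^2)(r_{l-1}-r_k)\big]|v|^2 .$$

Cut the index set each time $r_k$ has grown by more than $\varepsilon$ since the previous cut. This gives at most $1+1/\varepsilon$ blocks. Since $\chi^2\xi''(q)<1$, for small $\varepsilon$ the diagonal blocks of $\chi Q$ are uniform strict contractions. The block triangular operator $1-\chi Q$ therefore has a uniformly bounded inverse. ∎

**Proposition 5.** *Along a quiet sequence with $m\ge q_d$, let $\eta=A(m,q)-\lim h(c)$. Then $\eta\ge0$ and*

$$E=f(m)+A(m,q)+\beta\theta(q)-\eta,\qquad S\le s_\beta(q)+\beta_d\,\eta.\tag{17}$$

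*If $q>\bar q(\beta)$, then $\eta=0$ and $(m,q)$ solves (6) with $f'$ in place of $\beta_e\xi'$.*

*Proof.* The sign of $\eta$ and the formula for $E$ follow from Lemma 4(a) and (15).

If $q>\bar q(\beta)$, Lemma 4(b) gives (6) and $h(c)\to\chi\xi'(q)=A(m,q)$. Applying $P_0$ shows that $q_*=\lim|P_0c|^2$ solves $q_*=m^2+\chi^2\xi'(q_*)$. As $r-\chi^2\xi'(r)$ is increasing on $[0,q]$, we get $q_*=q$.

It remains to prove the entropy bound when either $q_*=q$ or $q=\bar q(\beta)$. This is done in Appendix B. ∎

The last ingredient, proved in Appendix C, says that the system first fills its initial state.

**Lemma 6.** *There are integers $n_\tau\le\sqrt\tau$ such that, as $\tau\to\infty$, we have $d_{n_\tau}\to0$, $\Phi_{n_\tau}\ge\Psi^*(\beta_e)-o(1)$, and $m_t\ge q_e-o(1)$ uniformly for $t\le n_\tau$.*

## 4. Results and discussion

### 4.1 Evolution of states

**Theorem.** *Let $\xi$ be a finite mixture of degrees $p\ge3$ satisfying (1). Let $\beta_d<\beta_e\le\beta_K$, and let $b$ be a protocol as in Section 2.1. For every $\varepsilon>0$ there is $\tau_0$ such that, for every $\tau\ge\tau_0$ and every fixed $t\ge\sqrt\tau$,*

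$$\big|\langle\sigma_t,\sigma_0\rangle-m^*(\beta_t)\big|+\big|H(\sigma_t)/N-E^*(\beta_t)\big|\le\varepsilon$$

*with probability $1-e^{-\Omega(N)}$ as $N\to\infty$. Here $H$ is the original, unplanted Hamiltonian.*

*For $\beta<\beta_G$, $m^*$ is given by (6) and $E^*=\beta_e\xi(m^*)+\beta[\xi(1)-\xi(q^*)]$. For $\beta\ge\beta_G$,*

$$m^*=m_G,\qquad E^*=\beta_e\xi(m_G)+\frac{\xi'(q_G)}{\sqrt{\xi''(q_G)}}+\int_{q_G}^{\bar q(\beta)}\!\sqrt{\xi''(r)}\,dr+\beta\,\theta(\bar q(\beta)).\tag{18}$$

*In all cases $m^*\ge q_e>1/2$.*

*Proof.* We work with the wall, and study the deficit $D_n=\Psi^*(\beta_n)-\Phi_n$.

*Step 1: limits of quiet sequences.* Let $D$ be the limit of $D_n$ along a quiet sequence. If $m\le q_d$, then $D\ge1$ provided the wall is deep enough, because $S\le0$ and $h$ is bounded on the unit sphere. If $m\ge q_d$, then (17) and $f\le\beta_e\xi$ give

$$D\ge\Psi^*(\beta)-\Psi_\beta(m,q)+(\beta-\beta_d)\eta.\tag{19}$$

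Hence $D\ge0$. By Lemma 1, $D$ is bounded away from zero when $m\le m_1$. Also, $D=0$ forces $(m,q,E)=(m^*,q^*,E^*)$.

Suppose $m\ge m_1$. If $q>\bar q(\beta)$, then $(m,q)$ solves (6), so it is the maximizer and $E=E^*$. If $q=\bar q(\beta)$, then

$$\beta(E^*-E)=\big[\Psi^*(\beta)-\Psi_\beta(m,\bar q)\big]+\big[s_\beta(\bar q)-s_\beta(q^*)\big]+\beta\eta\ \ge0 .$$

For $\beta\ge\beta_G$ the middle term vanishes, and (19) gives $E^*-E\le D/(\beta_e-\beta_d)$. For $\beta\le\beta_G-\varepsilon$, the case $q=\bar q(\beta)$ forces $D$ to be bounded away from zero.

Since energies are bounded, every limit of a quiet sequence satisfies

$$E-E^*\le KD\ \text{ always},\qquad E^*-E\le\begin{cases}KD,&\beta\ge\beta_G,\\ K_\varepsilon D,&\beta\le\beta_G-\varepsilon.\end{cases}\tag{20}$$

By compactness, for each $\varepsilon'>0$ there is $\delta>0$ such that (20) holds at time $n$, with additive error $\varepsilon'$, whenever $d_n\le\delta$.

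*Step 2: Gronwall's inequality.* Put $\tilde D_n=D_n+\sum_{n_\tau<k\le n}d_k\ge D_n$. By (13) and Lemma 1,

$$\tilde D_{n+1}-\tilde D_n=\big(E^*(\beta_n)-E_n+o(1)\big)(\beta_{n+1}-\beta_n),$$

uniformly in $n$ as $\tau\to\infty$. At most $K/\delta$ steps have $d_n>\delta$, and together they contribute $o(1)$.

Split the protocol into finitely many monotone pieces, each lying on one side of $\beta_G$. Consider a heating piece, or a piece with $\beta\ge\beta_G$. By (20), the increments are at most $(K\tilde D_n^++2\varepsilon')|\beta_{n+1}-\beta_n|$. Since $\varepsilon'$ is arbitrary, Gronwall's lemma shows that the property $\tilde D_n\le o(1)$ propagates along the piece.

On a cooling piece with $\beta\le\beta_G$, the same argument applies until $\beta$ reaches $\beta_G-\varepsilon$. The rest of the piece adds at most $K\varepsilon$, and $\varepsilon$ is arbitrary. Lemma 6 starts the induction over the pieces. Therefore

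$$\sup_{n\ge n_\tau}\tilde D_n\le o(1).$$

*Step 3: removing the wall.* At fixed $\tau$ we have $d_n\to0$ as $n\to\infty$, so $\liminf_nD_n\ge0$ by Step 1. It follows that $\sum_{k>n_\tau}d_k=o(1)$. Thus every sequence with $\tau\to\infty$ and $n\ge n_\tau$ is quiet and has $D=0$. By Step 1, $m_n-m^*(\beta_n)$ and $E_n-E^*(\beta_n)$ tend to zero uniformly in $n\ge n_\tau$.

The Wasserstein speed bound shows that $m_t$ and $E_t$ vary by at most $K\sqrt{d_n}$ on $[n-1,n]$. Together with Lemma 6, this gives $m_t>m_1$ for all $t$ once $\tau$ is large. So $x_t$ also solves (10) with $f=\beta_e\xi$. Lemma 2 and the planting argument finish the proof. ∎

The proof also shows that the total dissipation after time $n_\tau$ vanishes, and that the plateau of the correlation is $q^*$. The state is therefore marginal for all $\beta\ge\beta_G$.

The limits depend only on the current temperature. A sample that is cooled to any positive temperature, kept there for an arbitrarily long time independent of $N$, and slowly reheated to $T_e$ recovers the overlap $q_e$ and the equilibrium energy.

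### 4.2 The 3+4 model

Take $\xi(q)=(q^3+q^4)/2$, as in [1]. Then $q_d=(1+\sqrt{37})/12$ and $T_d\approx0.80517$. Equations (7) have a solution for $T_e$ above approximately $0.79828$, the state following temperature of [7].

The main example of [1] is $T_e=0.805$. Here (7) gives

$$T_G\approx0.7525,\qquad q_G\approx0.641,\qquad m_G\approx0.617 .$$

According to [1], the Franz–Parisi minimum disappears at $T=0.4794$. The slow dynamics has no singularity there. Its overlap stays at $0.617$ for all $0<T\le T_G$, and its energy per spin $-E^*$ tends to approximately $-1.6965$ as $T\to0$.

For every non-pure model covered by the theorem, $m_G$ and $q_G$ tend to $q_d$ as $T_e\uparrow T_d$. In this limit the zero-temperature value of $E^*$ becomes

$$\beta_d\big[\xi(q_d)+(1-q_d)\xi'(q_d)\big]+\int_{q_d}^1\sqrt{\xi''(r)}\,dr .$$

For the 3+4 model this is approximately $1.6964$. It lies between the threshold value $71/42\approx1.6905$ and the algorithmic value $\int_0^1\sqrt{\xi''}\approx1.6995$.

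### 4.3 Relation to the Franz–Parisi potential

For $\beta<\beta_G$, the maximum of $\Psi_\beta$ is the RS minimum of the Franz–Parisi potential. For $\beta>\beta_G$, the integral in (18) corresponds to a continuous order parameter $x(q)=-\chi_*'(q)/\beta$ on $[q_G,\bar q(\beta)]$. By (1), this function *decreases* in $q$. Parisi order parameters must increase, so no level of replica symmetry breaking produces it.

The Franz–Parisi potential counts all configurations at a given overlap. The function $\Psi_\beta$ uses instead the bound of Lemma 4(a), which applies to configurations reachable in finite time. In the marginal phase its derivative in $m$ is $\beta[\beta_e\xi'(m)-m\sqrt{\xi''(q_0(m))}]$, whose zero does not depend on $\beta$. This is why the overlap freezes. For slow protocols, maximizing $\Psi_\beta$ is an extremal principle of the kind sought in [6].

## 5. Conclusion

For spherical mixtures of degrees $p\ge3$ satisfying (1), a state prepared at $T_K\le T_e<T_d$ can be followed by slow Langevin dynamics to every positive temperature below $T_e$, and back. The reentrant spinodal of [1] limits the static method but does not affect this dynamics. Formula (18) gives the energy that was asked for there.

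The theorem does not cover sudden quenches, the endpoint $T_e=T_d$, or times that grow with $N$. Convexity of $\chi_*$ is used in Lemma 1 and to obtain nonnegative weights in Appendix B, and we do not treat other mixtures. The corresponding question for Ising spins is also left open.

## Appendix A. Proof of Lemma 1

Fix $m\ge q_d$. By (3), $q_0(m)\ge m$, with strict inequality for $m>q_d$. Let $\kappa(q)=\sqrt{(q-m^2)/\xi'(q)}$ for $q\le q_0(m)$, and $\kappa=\chi_*$ beyond. Then $\kappa\le\chi_*$, and $\kappa$ increases up to $q_0(m)$.

The function $g(\chi)=\chi^{-1}+\chi\xi''(q)$ decreases on $(0,\chi_*(q)]$, and

$$\partial_q\Psi_\beta=\tfrac\beta2\big[g(\kappa(q))-g(\beta(1-q))\big].$$

For $q>\bar q$ this has the sign of $\beta(1-q)-\kappa(q)$. So $\Psi_\beta(m,\cdot)$ has a unique maximum, in one of two cases:

- *Marginal case, $q_0(m)\le\bar q$.* The maximum is at $\bar q$. Put $\hat q=q_0(m)$.
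- *Stable case, $q_0(m)>\bar q$.* The maximum is at the unique $\hat q\in(\bar q,q_0(m))$ with $\kappa(\hat q)=\beta(1-\hat q)$.

Let $\hat\chi=\kappa(\hat q)$. The derivative in $m$ of the maximum value has the sign of

$$\Lambda(m)=\log\big(\beta_e\xi'(m)\hat\chi/m\big),$$

which tends to $-\infty$ as $m\to1$.

If $\hat q\ge m$, then $\hat\chi\ge\kappa(m)$, so $e^{2\Lambda}\ge\beta_e^2(1-m)\xi'(m)/m$. This exceeds $1$ for $m<q_e$. If $\hat q<m$, we are in the stable case and $\beta(1-m)<\kappa(m)$. This means $F_\beta(m)<0$, so $m>q_e$ and $e^{2\Lambda}<\beta_e^2(1-m)\xi'(m)/m<1$. Thus $\Lambda>0$ on $[q_d,q_e)$, and $\hat q\ge m$ at every zero of $\Lambda$.

Put $\vartheta=1-\hat\chi^2\xi''(\hat q)=1-(\hat q-m^2)\alpha(\hat q)/\hat q$. It is positive in the stable case and zero in the marginal case. In both cases, differentiation gives

$$m\Lambda'(m)=\alpha(m)-1-\frac{2m^2}{(1-\hat q)\vartheta+2(\hat q-m^2)} .$$

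When $\hat q\ge m$, we have $(\alpha(m)-1)(1-\hat q)\le\hat q$ by (3), and $(\alpha(m)-1)(\hat q-m^2)\le m^2-\hat q\vartheta$. So $\Lambda'<0$ at any zero in the stable case.

The marginal case occupies an interval starting at $q_d$. There $\Lambda$ does not depend on $\beta$, and $m\Lambda'=\alpha(m)-\alpha(q_0(m))$. For a pure model $\Lambda$ is thus a positive constant on this interval. Otherwise $\Lambda'<0$ there for $m>q_d$, which also shows that (7) has at most one solution.

Hence $\Lambda$ has exactly one zero, and it gives the unique maximizer. The zero is in the marginal case exactly when $\beta\ge\beta_G$. Zeros in the stable case are exactly the solutions of (6) with $q>\bar q$, and $(q_e,q_e)$ is such a solution at $\beta_e$. The maximizer is continuous and piecewise smooth in $\beta$, and it is a critical point of $\Psi_\beta$. So $(\Psi^*)'=\partial_\beta\Psi_\beta=E^*$. ∎

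## Appendix B. The complexity bound

We complete the proof of Proposition 5, with $x$, $c$ and $\chi$ as in Lemma 3. By that lemma, it suffices to bound the entropy at the time of $x$. Put $M_0=P_0x$, $q_*=\lim|M_0|^2\ge m^2$, $L=q-q_*$ and

$$\zeta(r)=\xi(q_*+r)-\xi(q_*)-r\xi'(q_*),\qquad z(r)=\zeta'(r).$$

### B.1 Ancestors

If $L>0$, we may assume $q=\bar q(\beta)$, so that $\chi=\chi_*(q)$. Fix a grid $0=r_0<\dots<r_k=L$ with $q_*+r_1\ge q_d$, and write $z_j=z(r_j)$. By continuity of $P_t$, there are projections $M_j=P_{t_j}x$ with $|M_j|^2\to q_*+r_j$ and $M_k=c$.

Let $\Delta_j=\lim[h(M_j)-h(M_{j-1})]$. By (9), this difference equals $\langle M_j-M_{j-1},\varphi(M_j)-\varphi(M_{j-1})\rangle$. Therefore

$$\Delta_j\le\ell_j:=\sqrt{(r_j-r_{j-1})(z_j-z_{j-1})}.\tag{21}$$

### B.2 Reduction to a volume

Fix a tolerance $\delta$ and a late member of the quiet sequence. Approximate $M_0$ by an elementary vector built from $x_0$ alone. Run the iteration of Lemma 2 that computes this vector and its gradient, omitting linearly dependent steps. Let $U\subset\mathbb R^N$ be the span of $\sigma_0$ and the iterates. Choose $o\in U$ close to $M_0^N$ with $|o|^2=q_*$.

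The iteration reveals only the terms of $H$ of degree at most one in the coordinates of $U^\perp$. Conditionally on it,

$$\tilde H(a)=H(o+a)-H(o)-N\langle a,\nabla H(o)\rangle,\qquad a\in U^\perp,$$

is therefore a centered Gaussian field with covariance $N\zeta(\langle a,a'\rangle)$.

The vectors $u=x-c$, $a_j=M_j-M_0$ and $v=a_k$ are orthogonal to $\mathcal H_0$. Represent them as in Lemma 2 and project them on $U^\perp$. By (15), with high probability they satisfy, up to errors $\delta$:

1. $\langle a_i,a_j\rangle=r_{i\wedge j}$, $\ \langle u,a_j\rangle=0$ and $|u|^2=1-q$;
2. $\tilde H(a_j)/N=\Delta_1+\dots+\Delta_j$ and $\nabla\tilde H(v)=2v/\chi$;
3. $[\tilde H(v+u)-\tilde H(v)]/N-\langle u,\nabla\tilde H(v)\rangle=\beta\theta(q)$.

Let $\mathcal Z\subset U^\perp$ be the set of all points $u+v$ for which such vectors exist. It depends only on $H$, and with high probability it contains the projection of the configuration.

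The projection of the uniform measure on $U^\perp$ has density at most $(2\pi e)^{-N/2}e^{o(N)}$. For any set $\mathcal G$ we have $\int\rho\log\rho\ge-\rho(\mathcal G)\log\operatorname{unif}(\mathcal G)-\log2$. So any high-probability upper bound on $N^{-1}\log\operatorname{Vol}\mathcal Z-\frac12\log(2\pi e)$ is an upper bound on $S$.

The Gaussian variable in condition 3 has variance $\theta(q)/N$. If $L=0$, we take $v=0$, and the first moment gives $S\le s_\beta(q)$. From now on $L>0$.

### B.3 Counting approximate critical points

We let $N\to\infty$, and then $\delta$, $\varepsilon$ and $\varsigma$ tend to zero in this order. Errors that vanish in this limit are written $o(1)$.

At any fixed $v$ with $|v|^2=L$, the Hessian of $\tilde H$ is, up to bounded rank, a GOE matrix with spectral edge $2/\chi$. Lipschitz spectral statistics concentrate at speed $N^2$ [23], and the Hessian is Lipschitz in $v$. A net argument makes the semicircle law uniform in $v$. Let $\mathsf A$ be $\nabla^2\tilde H(v)-2/\chi$ compressed to $v^\perp$. Then, with high probability and uniformly in $v$,

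$$\tfrac1{2N}\log\det(\mathsf A^2+\varsigma^2)=\tfrac12-\log\chi+o(1).$$

Take a point of $\mathcal Z$ and a corresponding $v$, rescaled so that $|v|^2=L$. Move $v$ by any $\nu\perp v$ with $|(\mathsf A^2+\varsigma^2)^{1/2}\nu|\le\varepsilon$, and rescale again. The tangential gradient at the new point has norm at most $\varepsilon+O(\delta+\varepsilon^2/\varsigma^2)$. The new points cover a surface measure at least

$$(2\pi e\varepsilon^2)^{N/2}\exp N\big(\log\chi-\tfrac12-o(1)\big).\tag{22}$$

For each new $v$, adjust $u$ by orthogonalization and rescaling, and adjust the $a_j$, so that condition 1 holds exactly. The energies and the radial derivative change by $o(1)$. The adjusted $u$ is a function of $v$ and of the point of $\mathcal Z$.

We now bound the expected measure of the pairs (point, $v$) with these properties. The geometric constraints leave a measure $[(2\pi e)^2(1-q)L]^{N/2}e^{o(1)N}$.

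Fix such a pair. The variable in condition 3 involves only terms of degree at least two in the direction $u$. It is thus independent of the other conditions, and costs $e^{-N\beta^2\theta(q)/2}$. The tangential gradient $G$ at $v$ has independent coordinates of variance $z_k$. Its smallness costs $(e\varepsilon^2/z_k)^{N/2}$. Both costs are up to factors $e^{o(1)N}$.

For the remaining conditions, choose $y_1\ge\dots\ge y_k\ge y_{k+1}=0$ and put $w_j=y_j-y_{j+1}\ge0$. On tuples $a$ satisfying condition 1 with $a_k=v$, consider

$$X(a)=\sum_jw_j\tilde H(a_j)+\frac{\chi N}{L}\langle v,\nabla\tilde H(v)\rangle .$$

Condition 2 implies $\sup X\ge N(\sum_jy_j\Delta_j+2-o(1))$. Let $X^\circ=X-\mathbb E[X\mid G]$. It is independent of $G$, and differs from $X$ by $O(\varepsilon N)$ when $G$ is small. Apply the exponential Markov inequality, divide by (22), and apply Markov's inequality to the volume. This gives

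$$S-s_\beta(q)+\sum_jy_j\Delta_j\le-\log\chi-1+\frac12\log\frac L{z_k}+\limsup_N\frac1N\log\mathbb Ee^{\sup X^\circ}.\tag{23}$$

### B.4 Gaussian comparison

Write $a_j=(r_j/L)v+\bar a_j$, so that $\langle\bar a_i,\bar a_j\rangle=\Gamma_{ij}:=r_{i\wedge j}-r_ir_j/L$. Since $\operatorname{Cov}(\tilde H(a_j),G)=z_j\bar a_j$,

$$\frac1N\mathbb EX^\circ(a)X^\circ(a')=\sum_{i,j}w_iw_j\Big[\zeta(\langle a_i,a'_j\rangle)-\frac{z_iz_j}{z_k}\langle\bar a_i,\bar a'_j\rangle\Big]+W,$$

$$W=\frac{2\chi}L\sum_jw_jz_jr_j+\frac{\chi^2z_k}L+1 .$$

For $t\ge0$, every monomial lies above its tangent at $t$ on $[-t,\infty)$. Our tangent points satisfy $q_*+r_j\ge q_d\ge\frac12$, while $q_*+\langle a_i,a'_j\rangle\ge2q_*-1\ge2q_d^2-1\ge-\frac12$. Hence, also in the presence of odd degrees,

$$\zeta(\langle a_i,a'_j\rangle)\ge\zeta(r_{i\wedge j})+z_{i\wedge j}\big(\langle\bar a_i,\bar a'_j\rangle-\Gamma_{ij}\big).$$

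So the increments of $X^\circ$ are dominated by those of $Y(a)=N\sum_jw_j\langle g_j,\bar a_j\rangle$. Here the coordinates of $(g_j)$ are independent Brownian bridges, with covariance $z_{i\wedge j}-z_iz_j/z_k$.

Both processes have constant variance. Equalize the variances by adding an independent Gaussian variable. Slepian's inequality then gives

$$\frac1N\log\mathbb Ee^{\sup X^\circ}\le\frac1N\log\mathbb Ee^{\sup Y}+\frac12\sum_{i,j}w_iw_j\big[\zeta(r_{i\wedge j})-z_{i\wedge j}\Gamma_{ij}\big]+\frac W2.\tag{24}$$

Let $y(r)=y_j$ on $(r_{j-1},r_j]$, and define

$$\lambda(r)=\chi^{-1}-\int_r^Ly\,dz,\qquad\chi_y(r)=\chi+\int_r^Ly\,dr',\qquad\lambda_j=\lambda(r_j).$$

Assume $\lambda_0>0$. We use $\langle g_j,\bar a_j\rangle\le|g_j|^2/(2\lambda_j)+\lambda_j\Gamma_{jj}/2$. For scalars with $g_0=g_k=0$, we have the identity

$$\sum_j\frac{(g_j-g_{j-1})^2}{z_j-z_{j-1}}-\sum_j\frac{w_jg_j^2}{\lambda_j}=\sum_j\frac{\lambda_{j-1}\lambda_j}{z_j-z_{j-1}}\Big(\frac{g_j}{\lambda_j}-\frac{g_{j-1}}{\lambda_{j-1}}\Big)^2 .$$

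The Gaussian integral is therefore again that of a bridge, and

$$\frac1N\log\mathbb Ee^{\sup Y}\le\frac12\sum_jw_j\lambda_j\Gamma_{jj}+\frac12\log\frac{z_k}{\lambda_0\lambda_k\int_0^L\lambda^{-2}dz}.\tag{25}$$

Summation by parts, using $d\lambda=y\,dz$, $d\chi_y=-y\,dr$ and $\lambda_k\chi=1$, gives

$$\sum_{i,j}w_iw_j\big[\zeta(r_{i\wedge j})-z_{i\wedge j}r_{i\wedge j}\big]+\sum_jw_j\lambda_jr_j=\int_0^Ly\lambda\,dr,$$

$$\begin{aligned}\sum_{i,j}w_iw_jz_{i\wedge j}r_ir_j+L(W-1)-\sum_jw_j\lambda_jr_j^2&=\int_0^L(yr+\chi_y)^2dz-\int_0^Ly\,d(\lambda r^2)\\&=2L+\int_0^L(\chi_y^2\,dz-2\lambda\chi_y\,dr).\end{aligned}$$

Also $\log(\lambda_k/\lambda_0)=\int_0^Ly\,dz/\lambda$. Combining (23)–(25), we get $S-s_\beta(q)+\sum_jy_j\Delta_j\le\mathcal T(y)$, where

$$\mathcal T(y)=\frac12\int_0^Ly\Big(\lambda+\frac{\zeta''}\lambda\Big)dr+\frac12\log\frac L{\int_0^L\lambda^{-2}dz}+\frac12+\frac1{2L}\int_0^L(\chi_y^2\,dz-2\lambda\chi_y\,dr).\tag{26}$$

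### B.5 Choice of the weights

We first choose a limiting profile $y$. Where $q_*+r\ge q_d$, take $y(r)=-\chi_*'(q_*+r)$. This is nonincreasing by (1). It is at most $\beta_d$, because $q_d$ is the larger root of (2) at $\beta_d$. On this range $\lambda=\sqrt{\zeta''}=1/\chi_y$, so

$$\lambda^{-2}dz=dr,\qquad\chi_y^2\,dz-2\lambda\chi_y\,dr=-dr,\qquad\tfrac12(\lambda+\zeta''/\lambda)=\sqrt{\zeta''}.\tag{27}$$

If $q_*<q_d$, take $r_1=q_d-q_*$ and treat $[0,r_1]$ as a single block. Put

$$\chi_1=\chi_*(q_d)=\beta_d(1-q_d),\qquad\chi_0=\frac{r_1}{z_1\chi_1},\qquad y_1=\frac{\chi_0-\chi_1}{r_1}.$$

The inequality $F_{\beta_d}(q_*)\le F_{\beta_d}(q_d)$ gives $\chi_0\le\beta_d(1-q_*)$, so $y_1\le\beta_d$. Since $z_1=\int_{q_*}^{q_d}\chi_*^{-2}$ and $\chi_*$ lies above its tangent at $q_d$, we also have $y_1\ge-\chi_*'(q_d)$. Thus $y$ remains nonincreasing.

At both ends of the block $\lambda=1/\chi_y$. So the first two identities of (27) hold after integration over the block. For the second one, use $d(\lambda\chi_y^2)=y(\chi_y^2dz-2\lambda\chi_ydr)$. Likewise $\int_0^{r_1}\zeta''/\lambda\,dr=\int_0^{r_1}dr/\chi_y$.

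The derivative of $\lambda-1/\chi_y$ has the sign of $\chi_y-\chi_*(q_*+\cdot)$. This function is concave and vanishes at $r_1$, so it can only change sign from negative to positive. Hence $\lambda\le1/\chi_y$ on the block, and by Cauchy–Schwarz

$$\frac12\int_0^{r_1}\Big(\lambda+\frac{\zeta''}\lambda\Big)dr\le\int_0^{r_1}\frac{dr}{\chi_y}\le\sqrt{\frac{r_1^2}{\chi_0\chi_1}}=\ell_1 .$$

For this profile, the last three terms of (26) cancel. Replace $y$ by its averages with respect to $dz$ on the grid, and refine the grid above $q_d$. Then $\mathcal T(y)\le\sum_jy_j\ell_j+o(1)$. By (21) and $y_j\le\beta_d$,

$$S-s_\beta(q)\le\beta_d\sum_j(\ell_j-\Delta_j)+o(1).$$

Finally, Lemma 4(a) gives $\lim h(M_0)\le A(m,q_*)$. If the initial block is present, then $A(m,q_*)+\ell_1\le A(m,q_d)$ by Cauchy–Schwarz, since $q_d\le q_0(m)$. Above $q_d$ we use $\partial_qA\ge\sqrt{\xi''}$. Therefore

$$\sum_j(\ell_j-\Delta_j)\le A(m,q)-\lim h(c)+o(1)=\eta+o(1),$$

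which proves (17). ∎

## Appendix C. Proof of Lemma 6

Consider first the true planted model at constant $\beta_e$, with an added linear field $\gamma\sigma_0+\sqrt\gamma\,g$, where $g$ is standard Gaussian. Given the whole potential, $\sigma_0$ is still Gibbs distributed. Lemma 3 applies with $\mu=1+\beta_e^2\xi'(1)+\gamma$. So the equilibrium correlation $C_\gamma$ decreases to the largest root $q_\gamma$ of $F_{\beta_e}=-\gamma$.

For $\gamma=0$, the equilibrium trajectory has $m_t\ge q_e$ and energy $\beta_e\xi(1)$. It does not touch the wall. By continuous dependence in (10), our trajectory converges to it on bounded time intervals as $\tau\to\infty$.

Given $n_0$, choose $n\in[n_0,2n_0]$ with $d_n\le K/n_0$. We send $N$, $\tau$ and $n_0$ to infinity in this order. Since $\Psi^*(\beta_e)=\beta_e^2\xi(1)+s_{\beta_e}(q_e)$, it suffices to show that $\liminf S_n\ge s_{\beta_e}(q_e)$. A diagonal choice then gives $n_\tau$.

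Let $\varrho$ be the normalized length of an independent standard Gaussian vector. The relative entropy of $\varrho\sigma_n$ with respect to the standard Gaussian law equals that of $\sigma_n$ with respect to the uniform law.

Observe $Y=\gamma\varrho\sigma_n+\sqrt\gamma\,g$, and let $\mathrm{mmse}(\gamma)$ be the normalized mean squared error in estimating $\varrho\sigma_n$ from $H$ and $Y$. The mutual information has derivative $N\,\mathrm{mmse}/2$ in $\gamma$ [24]. With the chain rule for relative entropy, this gives for every $\gamma_1$

$$-S^N(n)\le\frac12\int_0^{\gamma_1}\Big(\frac1{1+\gamma}-\mathrm{mmse}(\gamma)\Big)d\gamma+\frac K{1+\gamma_1}.\tag{28}$$

The last term bounds the relative entropy between the posterior and the Gaussian posterior. It comes from the Gaussian logarithmic Sobolev inequality and the bound on $I^N(n)$.

Given $H$, $\varrho$ and $Y$, the density of $\sigma_n$ is proportional to $\rho_ne^{\varrho Y\cdot\sigma}$. Add the field $\varrho Y$ to the true planted potential at $\beta_e$. The field cancels from the relative Fisher information, whose mean is therefore at most $Kd_n+o(1)$.

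Running the dynamics in this potential for a fixed time $t$ thus moves the posterior by $o(1)$ in $W_2$. After this time, its variance is at least the mean variance conditional on the starting point. By Lemmas 2 and 3 and the convergence to the stationary trajectory, the latter tends to $1-C_\gamma(2t)$. Letting $t\to\infty$ gives

$$\liminf\mathrm{mmse}(\gamma)\ge1-q_\gamma .$$

Substitute $\gamma=q/(1-q)-\beta_e^2\xi'(q)$ in (28), and use $\theta'(q)=-(1-q)\xi''(q)$. As $\gamma_1\to\infty$ we have $(1+\gamma_1)(1-q_{\gamma_1})\to1$, and so

$$\limsup(-S_n)\le-\tfrac12\log(1-q_e)+\tfrac12\beta_e^2\theta(q_e)=-s_{\beta_e}(q_e).\qquad∎$$
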